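# How Much Can a Spike-Driven Transformer Memorize? A Sharp Capacity Law for Membrane Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-driven Transformers apply their weights only to spikes, but their residual path carries real membrane potentials. We determine the capacity of this architecture, including the leading constant. Consider $L$ count-decoded blocks with width $D$, FFN ratio $\gamma$, latency $T$, and $s$ tokens. As depth grows, with the dimensions polynomially related, memorization has a sharp threshold at

$$C=\tfrac{1+\gamma}{2}\,L^2D^2\log_2(sT^2).$$

Every labeling of every set of $(1-\varepsilon)C$ distinct inputs is realizable. On any set of $(1+\varepsilon)C$ inputs, almost no labeling is. The logarithm of the number of internal spike traces saturates at the same value. At fixed latency, capacity drops to $o(C)$ if either the membrane shortcut or attention between tokens is removed. The lower bound uses attention to read digits out of the residual stream. The upper bound rests on a new counting argument for adaptively chosen hyperplanes.

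## 1 Introduction

Spiking neural networks replace real activations by events, so that synaptic computation reduces to accumulation. Spike-driven Transformers extend this principle to attention (Yao et al., 2023; 2025). They use *membrane shortcuts*: residual additions act on potentials, before spikes are generated (Hu et al., 2024). The main alternative is to add spike outputs (Fang et al., 2021; Zhou et al., 2023).

Anonymous (2026) proposed measuring such models by *region-combination capacity*. A spiking front end reduces the input to finitely many states, and one counts the behaviors that the remaining network can assign to $m$ of them. That work bounds the logarithm of the trace count by $O(msLD\log(T+1))$ and attains the bound when $D\gg ms$. The bound always exceeds $m$, so it places no restriction on binary labels. It also treats residual paths as finite-state maps. This leaves the basic question open: **how many input states can a spike-driven Transformer label freely, and which components supply that capacity?**

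We answer both parts. A weight that writes into the residual stream is worth $\log s$ bits for each later attention layer, and $\log T$ bits for each later layer that reads the stream. All other parameters contribute lower-order terms. Our contributions are:

- **Memorization for every front end.** Any $(1-\varepsilon)C$ distinct states can be labeled arbitrarily, with no assumption of randomness or general position.
- **A matching upper bound.** Standard counting charges each weight a logarithm of the dataset size at every later layer. We show that this charge is negligible on average over depth, which gives the exact constant.
- **The roles of the shortcut and of attention.** Spike shortcuts lose a factor of order $L$. Without attention between tokens, the $\log s$ term disappears from the leading order.

## 2 Related Work

**Expressivity of spiking networks.** Nguyen et al. (2025) count the input regions of discrete-time integrate-and-fire networks. Guo et al. (2026) study approximation by spiking attention. Our capacity measures follow Anonymous (2026), except that we fix an arbitrary front end instead of maximizing over front ends.

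**Capacity of deep networks.** Cover (1965) found the sharp threshold for one threshold unit. Threshold networks with $W$ weights have VC dimension $O(W\log W)$ (Baum & Haussler, 1989). Extracting digits from weights gives piecewise-linear networks a further factor of depth (Bartlett et al., 1998; 2019), and our lower bound uses this idea.

Two results are closest to ours. Kong et al. (2025) show that adding linear neurons to Heaviside networks makes the VC dimension quadratic in depth, up to logarithms. Yang et al. (2026) give nearly matching VC bounds of order $WL\log(sW)$ for hard-attention Transformers with real activations. Both concern the most favorable input set. Results for general separated inputs are optimal up to logarithms (Vardi et al., 2022; Kajitsuka & Sato, 2025). Our law has an exact constant and holds for every input set, in a model whose weight matrices never act on analog activations.

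**Techniques.** Our thinning lemma is a counting version of the spread lemma (Alweiss et al., 2021), proved by the resampling method of Mossel et al. (2022). Storing labels as solutions of hashed linear systems comes from retrieval data structures (Dietzfelbinger & Pagh, 2008).

## 3 Preliminaries

Logarithms have base two. The integer FFN ratio $\gamma\ge1$ and the number of heads $H\ge2$ are fixed.

**Count-decoded neurons.** A non-leaky, soft-reset neuron that starts at rest, with constant drive $z$ and threshold $\vartheta$, emits $\sigma(Tz/\vartheta)$ spikes in $T$ steps, where

$$\sigma(z)=\min\{T,\max\{0,\lfloor z\rfloor\}\}.$$

We absorb the factor $T$ into the parameters and apply $\sigma$ entrywise.

**Architecture.** An input is a front-end state $\xi\in\{0,\dots,T\}^{s\times D}$. Tokens are numbered $t=0,\dots,s-1$. Row $t$ of the position matrix $P$ lists the $\lceil\log s\rceil\le D$ binary digits of $t$. The residual stream starts as $U=[\xi,P]W_E\in\mathbb R^{s\times D}$. Each block applies an attention sublayer and then an FFN sublayer:

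$$\begin{aligned}
&R=\sigma(U/\vartheta),\quad Q=\sigma(RW_Q),\quad K=\sigma(RW_K),\quad V=\sigma(RW_V),\\
&U\leftarrow U+\sigma\big(\mathrm{Att}(Q,K,V)/\vartheta'\big)W_O,\\[2pt]
&R=\sigma(U/\vartheta''),\qquad U\leftarrow U+\sigma(RW_1)W_2 .
\end{aligned}\tag{1}$$

Here $\mathrm{Att}$ concatenates the products $Q_hK_h^\top V_h$ over heads of width $D/H$, and the FFN has hidden width $\gamma D$. Every linear map includes a bias. Thresholds are positive and channel-specific. The label is a linear threshold function of the token average of a final layer $\sigma(U/\vartheta)$. All weights, biases, and thresholds are free real parameters, separate for each layer.

We call the layers applied directly to $U$ *readers*, and we call $W_E,W_O,W_2$ *writers*.

**Capacity.** Let $\mathcal X$ be a set of $m$ distinct inputs. A *trace* lists all spike counts and labels on $\mathcal X$. We write $\mathrm{Trace}(\mathcal X)$ and $\mathrm{Out}(\mathcal X)$ for the numbers of traces and labelings obtained as the parameters vary.

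**Scaling.** Asymptotic statements assume that, for some fixed $\kappa$,

$$L\to\infty,\qquad L,T\le D^\kappa,\qquad D\le(sT)^\kappa,\qquad s\ge8,\qquad \log s=D^{o(1)}.\tag{2}$$

This includes $T=1$, any polynomial relation between $s$ and $D$, and arbitrarily slow growth of $L$. Throughout, $C=\frac{1+\gamma}{2}L^2D^2\log(sT^2)$.

## 4 Theory: From Finite Traces to a Sharp Threshold

We state the lower bound, the upper bound, and their consequences. Appendix A contains the proofs.

### 4.1 Reading weights through the shortcut

**Theorem 1 (Memorization on every input set).** *Fix $\varepsilon\in(0,1)$ and assume (2). For all sufficiently large $L$, every set $\mathcal X$ of size $m\le(1-\varepsilon)C$ satisfies $\mathrm{Out}(\mathcal X)=2^m$.*

A single spike places a writer weight in the stream of every token. Each token uses two consecutive readers to inspect a different part of the possible range of that weight. Exactly one token finds the leading digit. Attention broadcasts this digit, and all tokens subtract it. The remainder stays in the stream for the next block.

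**Example 1 (Digits per block).** The construction uses base $s((T+1)^2-2)$. For $s=196$ and $T=4$ the base is $4508$, so each later block can read twelve more bits from a weight.

### 4.2 Additional inputs do not compound with depth

**Theorem 2 (Trace bound).** *For every $\varepsilon>0$ there is $L_0$ such that, for all $L,D\ge L_0$, all $s,T\ge1$, and every set $\mathcal X$ of $m$ inputs,*

$$\log\mathrm{Trace}(\mathcal X)\le C+\varepsilon L^2D^2\log(msTLD).\tag{3}$$

Layer-by-layer counting charges a writer weight up to about $2\log(msT)$ bits per later block. Theorem 2 removes the dependence on $m$ and one of the two factors of $s$. The difficulty is that the hyperplanes tested in one channel depend on earlier spikes in all channels. The proof exploits a trade-off. If many inputs test the parameters in the same directions, a small subset of them already locates the parameters in those directions. If few inputs do, they are cheap to identify.

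### 4.3 The capacity law

**Theorem 3 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$ and assume (2). For large $L$, the following hold uniformly over input sets $\mathcal X$ of size $m$.*

1. *If $m\le(1-\varepsilon)C$, every labeling is realizable.*
2. *If $m\ge(1+\varepsilon)C$, at most a fraction $2^{-\varepsilon C/2}$ of labelings is realizable.*
3. *If $m\le(sT)^{O(1)}$, then $\log\mathrm{Out}(\mathcal X)=(1+o(1))\min\{m,C\}$. If also $m\ge C$, then $\log\mathrm{Trace}(\mathcal X)=(1+o(1))C$.*

Thus the front end affects leading-order label capacity only through the number of states it distinguishes. The model has $W\sim(4+2\gamma)LD^2$ parameters, so

$$C\sim\frac{1+\gamma}{8+4\gamma}\,WL\log(sT^2).$$

Even at $T=1$, this is the order of the VC dimension of hard-attention Transformers with real activations.

### 4.4 Removing the shortcut or attention

**Corollary 1 (Both components are needed).** *Let $\Lambda=\log(2msTLD)$.*

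1. *With spike shortcuts, obtained by applying $\sigma$ to the output of every writer, $\log\mathrm{Trace}(\mathcal X)=O(LD^2\Lambda)$.*
2. *If each token attends only to itself, then $\log\mathrm{Trace}(\mathcal X)\le(1+\gamma)L^2D^2\log T+o(L^2D^2\Lambda)$ as $L,D\to\infty$.*

*Under (2) with fixed $T$, either model shatters only $o(C)$ inputs.*

## 5 Conclusion

Count-decoded spike-driven Transformers have a memorization threshold that is the same for every dataset. The membrane shortcut makes it quadratic in depth, and attention makes each block worth $\log s$ further bits per writer weight.

The law is asymptotic and concerns representation rather than training. The depth $L_0$ given by our proof is very large. Weights with order $L\log(sT)$ bits are unavoidable, since $W$ parameters of $b$ bits give at most $2^{Wb}$ functions. Networks that pass individual spike times between layers are outside our model.

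## A Complete Proofs

Sections A.1–A.4 prove Theorem 2. Sections A.5–A.7 prove Theorem 1.

### A.1 Tests, cells, and crossing sets

Put $\Lambda=\log(2msTLD)$. In Sections A.1–A.4, implied constants depend only on $\gamma$. A *slot* is an input–token pair.

Stage $0$ is the first attention sublayer. For $1\le k<L$, stage $k$ consists of the FFN of block $k$ and the attention sublayer of block $k+1$. Stage $L$ consists of the last FFN, the final reader, and the label. Each stage $k\ge1$ has two readers, and tokens do not interact between them.

The *parameters of channel $i$* are its reader thresholds and the weights and biases that write into it. Given the preceding spikes, a reader's count at a slot and channel is determined by the $T$ comparisons $U_{t,i}-j\vartheta_i\ge0$, $j\in[T]$. These are linear in the parameters of channel $i$.

There are finitely many traces. Choose a realizing parameter vector for each, and then choose $\tau>0$ so small that adding it to these comparisons leaves all their negative values negative. We call the indexed affine functions $U_{t,i}-j\vartheta_i+\tau$ *tests*. Every trace is realized with all tests nonzero.

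The *cell* $\Omega_k$ of a trace is the set of channel parameters, with positive thresholds, that give all its tests through stage $k$ their recorded strict signs. It is nonempty, open, convex, and a product over channels. It is determined by the trace through stage $k$. The tests through that stage involve at most

$$p_k=(1+\gamma)kD^2+2D^2+(4k+2)D$$

parameters. Put $p=p_L$.

A family of $N$ affine threshold functions of $h$ parameters has at most $(N+1)^h$ patterns. Given the preceding spikes, this yields two **crude bounds**:

- A reader has at most $2^{O(p\Lambda)}$ outcomes.
- Any other layer has at most $2^{O(D^2\Lambda)}$ outcomes.

**Definition A.1 (Crossing set).** A finite indexed set $F$ of affine functions *crosses* a convex set $\Omega$ if $0$ is an interior point of the image $F(\Omega)\subseteq\mathbb R^F$. The empty family crosses every nonempty set. Write $\Omega_F=\{w\in\Omega:F(w)=0\}$.

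Crossing is preserved by shrinking $F$ or enlarging $\Omega$. If $\Omega$ is a product over channels, a set of tests crosses it exactly when its part in each channel crosses the corresponding factor. Imposing signs or zeros of tests preserves this product structure and relative openness.

**Lemma A.1.** *Let $\Omega$ be convex and relatively open.*

*(a) For disjoint $F,G$, the union $F\cup G$ crosses $\Omega$ if and only if $F$ crosses $\Omega$ and $G$ crosses $\Omega_F$.*

*(b) The number of strict sign patterns of a finite affine family on $\Omega$ is at most the number of its subsets that cross $\Omega$.*

*Proof.* A family crosses $\Omega$ exactly when it has a common zero in $\Omega$ and its linear parts are independent on the direction space of $\Omega$. This gives (a).

For (b), a set of sign vectors shatters at least as many coordinate subsets as it has members (Pajor, 1985). A convex set that meets every open orthant has $0$ in its interior, so every shattered subset crosses $\Omega$. □

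In particular, a crossing set of tests through stage $k$ has size at most $p_k$.

### A.2 Random thinning

**Lemma A.2.** *Partition a finite set into groups of size at most $b$, where $b\ge1$. Let $\mathcal K$ be a nonempty family of subsets of size at most $r$, closed under taking subsets. For a set $X$ of groups, put*

$$Z(X)=\sum_{F\in\mathcal K,\ F\subseteq\bigcup X}b^{-|F|},$$

*and let $Z$ be the value for all groups. If $X$ contains each group independently with probability $q$, then*

$$\mathbb E\log Z(X)\ge\log Z-r\log(e/q).$$

*Proof.* Draw $F\in\mathcal K$ with probability $b^{-|F|}/Z$, independently of $X$. Let $S(F)$ be the set of groups it meets, and put $Y=X\cup S(F)$. With $\mathsf H$ denoting entropy,

$$\log Z=\mathsf H(F)-\mathbb E|F|\log b.$$

Given $F$, the law of $Y$ has relative entropy $|S(F)|\log(1/q)$ with respect to the law of $X$. Hence $I(F;Y)\le r\log(1/q)$.

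Let $(F',X')$ be a conditionally independent copy of $(F,X)$ given $Y$. Then $\mathsf H(F\mid Y)=\mathsf H(F\mid F',X')$. The set $F$ splits into a part inside the groups $S(F')$ and a member of $\mathcal K$ inside the groups $X'$. Its possible values therefore have total weight at most $(1+1/b)^{rb}Z(X')\le e^rZ(X')$. Gibbs' inequality gives

$$\mathsf H(F\mid Y)-\mathbb E|F|\log b\le r\log e+\mathbb E\log Z(X').$$

Add the bound on $I(F;Y)$, and note that $X'$ has the law of $X$. □

We apply this lemma to crossing sets of a product, one channel at a time, using the same random set of inputs or slots in every channel. Logarithms of weighted counts add over channels, and so do maximum sizes. The conclusion thus holds with $r$ bounding the *total* size of a crossing set and $b$ bounding the group size *within one channel*.

### A.3 Counting one stage

Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and put

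$$\eta=\varepsilon^4,\qquad \Delta=2^{\varepsilon^2\Lambda/2},\qquad q=2^{-\varepsilon\Lambda}.$$

We take $L$ and $D$, and hence $\Lambda$, large in terms of $\varepsilon$. In particular, $D^2\le\eta p$ and $\Delta\ge2/\eta^2$.

Fix a relatively open convex product $\Omega$, numbers $\rho,M>0$, and a set $X$ of at most $2\Delta M/\eta$ inputs. Fix the spikes of $X$ before a stage. Call an outcome of that stage on $X$ *admissible* if it occurs in some trace with this history, its test signs are attained in $\Omega$, and its tests satisfy:

- **(i)** every subset that crosses $\Omega$ has size at most $\rho$;
- **(ii)** every such subset coming from at most $M$ inputs has size at most $\eta p$.

**Lemma A.3.** *The number of admissible outcomes is at most*

$$\big(sT^2\,2^{O(\varepsilon\Lambda)}\big)^{\rho}\;2^{O(\eta p\Lambda/\varepsilon)}.$$

*Proof.* **Thinning inputs.** Consider any family of tests from an admissible outcome, with at most $b\ge1$ tests per input and channel. Retain each input with probability $\Delta^{-2}$. By Markov's inequality, more than $M$ inputs survive with probability at most $\eta$. By (ii), the largest surviving crossing set then has expected size at most $2\eta p$. There are $2^{O(\Lambda)}$ tests, so the expected logarithm of the number of surviving crossing sets is $O(\eta p\Lambda)$. Lemma A.2 gives, for subsets $F$ of this family,

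$$\sum_{F\text{ crossing }\Omega}b^{-|F|}\le E:=(e\Delta^2)^\rho\,2^{O(\eta p\Lambda)}.\tag{4}$$

**A weighted count.** For a set $\mathcal T$ of slots of $X$, a *half-outcome* $\omega$ is the restriction of an admissible outcome to the first reader and the FFN hidden layer on $\mathcal T$. It determines the family $\mathcal B_\omega$ of second-reader tests on $\mathcal T$. A superscript $\omega$ on a convex set imposes its first-reader signs.

The first-reader tests are fixed by the history. For a set $G$ of them that crosses $\Omega$, define

$$\Psi(G,\mathcal T)=\sum_\omega\ \sum_{F\subseteq\mathcal B_\omega\text{ crossing }\Omega_G^\omega}T^{-|F|}.$$

Put $r=\rho-|G|$. By Lemma A.1(a) and (i), every $F$ in this sum has size at most $r$. Let $\nu\ge1$ bound the number of slots of $\mathcal T$ belonging to any one input.

If $\nu\le q^{-2}$, Lemma A.1(b) and (4) allow at most $(\nu T)^rE\,2^{O(D^2\Lambda)}$ half-outcomes with $\Omega_G^\omega\ne\varnothing$. By (4) again, each inner sum is at most $\nu^rE$. Thus

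$$\Psi(G,\mathcal T)\le(\nu T/q)^r\,q^{-\rho}E^2\,2^{O(\eta p\Lambda)}.\tag{5}$$

**Thinning slots.** Suppose $\nu>q^{-2}$. Form $\mathcal T'$ by retaining each slot with probability $q$. Call $\mathcal T'$ good if every input retains at most $2q\nu$ slots. By Chernoff's bound, this fails with probability at most $m e^{-1/(3q)}\le\eta$.

For $\omega$ with $\Omega_G^\omega\ne\varnothing$, let $Z_\omega(\mathcal T')$ be the inner sum in $\Psi$, restricted to tests from $\mathcal T'$. Its logarithm lies between $0$ and $O(p\Lambda)$. Conditioning on goodness therefore lowers the expected logarithm by at most $O(\eta p\Lambda)$. Lemma A.2 with $b=T$, followed by Jensen's inequality, gives

$$Z_\omega(\mathcal T)\le(e/q)^r\,2^{O(\eta p\Lambda)}\,\mathbb E[Z_\omega(\mathcal T')\mid\text{good}].$$

Sum over $\omega$, and fix a good $\mathcal T'$ that maximizes $\sum_\omega Z_\omega(\mathcal T')$.

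Group the terms of this sum by $F$ and by the restriction $\omega'$ of $\omega$ to $\mathcal T'$. If $F$ crosses $\Omega_G^\omega$, the first-reader signs of $\omega$ are attained in $\Omega_{G\cup F}^{\omega'}$. By Lemma A.1(b), the number of such sign patterns is at most the number of sets $G'$ of first-reader tests on $\mathcal T$ that cross $\Omega_{G\cup F}^{\omega'}$. Each pattern has at most $2^{O(D^2\Lambda)}$ hidden-layer extensions.

Lemma A.1(a) lets us exchange the order of $F$ and $G'$. Thus $G'$ crosses $\Omega_G$, and $F$ crosses $\Omega_{G\cup G'}^{\omega'}$. It follows that

$$\Psi(G,\mathcal T)\le(e/q)^r\,2^{O(\eta p\Lambda)}\sum_{G'}\Psi(G\cup G',\mathcal T'),\tag{6}$$

where $G'$ ranges over sets of first-reader tests on $\mathcal T$ that cross $\Omega_G$.

**Iteration.** We prove bounds of the form $\Psi(G,\mathcal T)\le(\nu T/q)^{\rho-|G|}\,\Xi$, starting from (5). Suppose such a bound holds with $2q\nu$ in place of $\nu$. By (4), the sum in (6) is at most

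$$\Xi\sum_{G'}(2\nu T)^{r-|G'|}\le\Xi\,(2\nu T)^rE.$$

The bound therefore holds for $\nu$, with $\Xi$ multiplied by $(2e)^\rho E\,2^{O(\eta p\Lambda)}$. At most $2/\varepsilon$ steps lead from $\nu=s$ to the range of (5). Hence

$$\Psi(\varnothing,\text{all slots of }X)\le\big(sT\,2^{O(\varepsilon\Lambda)}\big)^\rho\,2^{O(\eta p\Lambda/\varepsilon)}.$$

By Lemma A.1(b), multiplying by $T^\rho$ bounds the number of outcomes through the second reader. The remaining layers contribute a factor $2^{O(D^2\Lambda)}$. □

### A.4 Proof of Theorem 2

We construct a short, uniquely decodable description of each trace. Put $A=2/\varepsilon^2+1$ and $M_a=\Delta^{a-1}$ for $0\le a\le A$. Then $M_0<1$ and $M_A\ge m$.

**Configurations.** Fix a trace and stages $l\le k$. A *configuration for $(l,k)$* consists of disjoint sets $F_1,\dots,F_A$ of tests through stage $k$ whose union crosses $\Omega_l$. Let $X_a$ be the set of inputs that occur in $F_a$. The *score* is the vector

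$$\Big(2\big\lfloor |F_a|/(\eta p)\big\rfloor-\big\lceil|X_a|/M_a\big\rceil\Big)_{a=1}^A.$$

Maximize the score lexicographically. Any $F_a$ can be emptied, so all coordinates of the maximum lie in $\{0,\dots,2/\eta\}$. There are at most $\Gamma=(2/\eta+1)^A$ possible maxima. Moreover, an optimal configuration has $|X_a|\le2M_a/\eta$.

**A stable window.** Decreasing $l$ enlarges $\Omega_l$ and cannot decrease the maximum. For $k\ge\eta^{-\Gamma}$, consider $l=k-\eta^{-h}$ for $h=0,\dots,\Gamma$. Two consecutive choices have the same maximum. So there is a length $j\in[\eta^{-1},\eta^{-\Gamma}]$ for which

$$k'=k-\eta j\qquad\text{and}\qquad k''=k-j$$

give the same maximum. Choose an optimal configuration for $(k',k)$. It is also optimal for $(k'',k)$. Define

$$\Omega^{(a)}=(\Omega_{k''})_{F_1\cup\dots\cup F_{a-1}},\qquad 1\le a\le A+1.$$

Each $\Omega^{(a)}$ meets $\Omega_{k'}$, so it attains the true test signs through stage $k'$. Among the tests through stage $k$, Lemma A.1(a) and optimality give two further facts.

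1. For $a\le A$, a set of tests from $X_a$ that crosses $\Omega^{(a)}$ has size below $|F_a|+\eta p$. Otherwise, substitute it for $F_a$ and empty the later sets. This raises coordinate $a$ of the score.
2. For $a\le A+1$, a set of tests from at most $M_{a-1}$ inputs that crosses $\Omega^{(a)}$ has size below $\eta p$. For $a=1$ the set is empty. For $a\ge2$, a counterexample could be added to $F_{a-1}$, with the later sets emptied. This raises coordinate $a-1$ by at least $2-1$.

**Encoding the window.** Suppose the decoder knows the trace through stage $k''$. For $a=1,\dots,A$, record the following.

- The set $X_a$ and the number $|F_a|$. Since $|X_a|\le|F_a|\le p$, this takes $O(p\Lambda)$ bits.
- The outcomes on $X_a$ in stages $k''+1,\dots,k'$. These are admissible for $\Omega=\Omega^{(a)}$, $M=M_{a-1}$, and $\rho=|F_a|+\eta p$, so Lemma A.3 bounds their cost.
- The outcomes on $X_a$ in the last $\eta j$ stages, at the crude cost $O(p\Lambda)$ each.
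- The indices of the tests in $F_a$, using $O(p\Lambda)$ bits.

The network processes different inputs independently, so this information determines the functions in $F_a$. The decoder can then form $\Omega^{(a+1)}$.

Finally, record the window on all inputs. Since $M_A\ge m$, fact 2 and Lemma A.1(b) leave $2^{O(\eta p\Lambda)}$ possible outcomes in $\Omega^{(A+1)}$ at each stage through $k'$. Use the crude bounds for the remaining stages.

We have $\sum_a|F_a|\le p_k$, $A\eta/\varepsilon=O(\varepsilon)$, and $\eta j\ge1$. The whole window therefore costs at most

$$j\big(p_k\log(sT^2)+O(\varepsilon p\Lambda)\big)\quad\text{bits}.\tag{7}$$

**Joining windows.** Choose windows backward from $k=L$, replacing $k$ by $k''$ until $k<\eta^{-\Gamma}$. Record their endpoints using $O(L)$ bits. Encode the initial stages crudely, and then encode the windows in forward order.

Window lengths are bounded in terms of $\varepsilon$. For large $L$, every stage $l$ in a window ending at $k$ thus has $p_k\le p_l+\varepsilon p$, and the initial stages cost $O(\varepsilon Lp\Lambda)$ bits. Summing (7) gives

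$$\log\mathrm{Trace}(\mathcal X)\le\log(sT^2)\sum_{l=1}^Lp_l+O(\varepsilon Lp\Lambda)\le C+O(\varepsilon L^2D^2\Lambda).$$

Rescaling $\varepsilon$ proves Theorem 2. □

### A.5 Control computations

Assume (2) and $m\le C$, and put $\lambda=\log(sTLD)$. Then

$$\log m=O(\lambda),\qquad \lambda=D^{o(1)},\qquad \lambda=O(\log(sT^2)).$$

We reserve $o(D)$ *control channels*, which include copies of the position bits. The others are *data channels* and start at zero. Unspecified weights are zero and unspecified thresholds are one. In particular, a stored integer in $\{0,\dots,T\}$ is read exactly.

**Circuits.** For an affine function $f$ on a finite set and small $\zeta>0$, we have $\sigma(1+\zeta f)=\mathbf 1\{f\ge0\}$. An FFN can therefore evaluate a layer of threshold gates and write the results into unused channels.

Iterated addition, iterated multiplication, and division with remainder of binary integers have constant-depth threshold circuits of polynomial size (Hesse et al., 2002). Each token can thus perform these operations on $\lambda^{O(1)}$ bits in $O(1)$ blocks, using $o(D)$ channels.

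**Binary conversion.** Suppose a writer produces an integer $0\le z\le DT$. Let $J$ be a power of two of order $\sqrt D$, and write $J-1$ copies of $z$. If $z<J^{l+1}$, give copy $j$ the reader threshold $jJ^l$. The hidden layer then obtains all the indicators $\mathbf 1\{z\ge jJ^l\}$.

The leading base-$J$ digit and each of its bits are linear combinations of these indicators. Record the bits, subtract the leading term from every copy, and repeat. Since $T\le D^\kappa$, this takes $O(1)$ blocks. Up to $\lambda^{O(1)}$ conversions fit in parallel in $o(D)$ channels.

**Lemma A.4 (Sequence keys).** *There is a prime $\pi>2^{\lambda^2}$ with $O(\lambda^2)$ bits such that, after $O(1)$ blocks, all tokens hold a common key in $\mathbb F_\pi$, in binary, and distinct inputs in $\mathcal X$ have distinct keys.*

*Proof.* A random linear form with coefficients in $\{0,1\}$ separates two distinct token vectors with probability at least $1/2$. Some choice of $O(\lambda)$ forms therefore separates all distinct token vectors in $\mathcal X$. Compute these forms in the embedding, convert them to binary, and concatenate them into an integer $f_t$ with $O(\lambda^2)$ bits.

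Choose $\pi$ larger than $2^{\lambda^2}$, $m^2s$, and every $f_t$. Distinct inputs give distinct polynomials $\sum_tf_tx^t$ of degree below $s$ over $\mathbb F_\pi$. Evaluation at some $a\in\mathbb F_\pi$ separates them all. Token $t$ computes $f_ta^t\bmod\pi$ from its position bits and the constants $a^{2^l}\bmod\pi$.

To add these numbers across tokens, it suffices to count the ones in each binary position. Split the tokens into at most three intervals of size at most $s/2$. For an interval $I$ and bits $v_t$, we compute $S=\sum_{t\in I}v_t$ as follows.

Let $N=2^h-1\ge|I|$ with $h$ minimal. Then $2^{h-1}\le|I|\le s-|I|$. For each $l<h$, let $I_l$ consist of the first $2^l$ tokens outside $I$. In one head, use:

- a key coordinate $\mathbf 1_I$, with query $1$;
- key coordinates $\mathbf 1_{I_l}$, with queries $1-\mathrm{bit}_l(t)$;
- the value $v_t$ on $I$, and the value $1$ outside $I$.

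A token $t\le N$ receives $S+N-t$. Two copies of the value channel, with post-attention thresholds $N$ and $N+1$, let it decide whether $t=S$. That token broadcasts its position bits in a further attention sublayer with all scores equal to one.

The queries and keys do not depend on $v$, so all $O(\lambda^2)$ counts run in parallel. A local circuit combines them into the key. □

### A.6 A memory in the residual stream

Put $\mu=(T+1)^2-2$ and $B=s\mu\ge sT^2$. Fix an integer $g$. Set aside $O(1)$ blocks at each end of the network for control computations. Divide the remaining stages into an odd number of consecutive groups of $g$ stages, discarding $O(g)$ stages. Renumber these stages $k=1,2,\dots$, and put $\delta_k=B^{-k}$.

In each stage, $(1+\gamma)D$ units feed the two writers. Reserve $o(D)$ of them for control, and call the others *storage units*. An *address* $(j,c,i,v)$ consists of a stage $j$, a storage unit $c$ in that stage, a data channel $i$, and a group $v$ later than the group of $j$. The number of addresses is

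$$N=(1-o(1))\frac{(1+\gamma)L^2D^2}{2g}.\tag{8}$$

**Lemma A.5 (Addressable memory).** *Assign to each address an arbitrary page of $g$ base-$B$ digits. There are parameters such that, if all tokens hold the same address in binary before these stages, they all obtain its page in binary within $O(1)$ blocks after them.*

*Proof.* **Storage.** Give the connection from storage unit $c$ of stage $j$ to data channel $i$ the weight

$$\sum_{k>j}d_k\delta_k\in[0,\delta_j).$$

Here the digits in each later group $v$ form the page at $(j,c,i,v)$. All other digits, including those with $k\le j$, are zero. From now on, $d_k$ denotes the digits of the addressed weight. We will arrange that the addressed storage unit outputs $1$ in every token, and that all other storage units output $0$.

At the start of stage $k$, the addressed channel of token $t$ will contain

$$z_k+(1-t\mu)\delta_k,\qquad z_k=\begin{cases}0,&k\le j,\\ \sum_{l\ge k}d_l\delta_l,&k>j.\end{cases}\tag{9}$$

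One preliminary FFN establishes (9) for $k=1$, using the position bits and one address-testing unit per data channel. It gives every other data channel the same value minus $3$.

Apart from the stored weights, all later updates are the same in every data channel. The addressed channel stays below $2$, and the stored weights lie in $[0,1)$. The other data channels therefore stay negative. Summing the reader counts over data channels gives the addressed count.

**Reading a digit.** Put $y_t=d_k+1-t\mu$. The FFN reader uses threshold $(T+1)\delta_k$ on data channels and returns

$$R'_t=\sigma\big(y_t/(T+1)\big).$$

The FFN subtracts $(T+1)\delta_kR'_t$ from the data channels and saves $R'_t$ in a control channel. The attention reader uses threshold $\delta_k$ and returns

$$R''_t=\sigma\big(y_t-(T+1)R'_t\big).$$

Remainders in $[0,\delta_k)$ affect neither count. This also covers a weight inserted by the FFN when $k=j$. Consequently,

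$$e_t:=(T+1)R'_t+R''_t=\min\{\mu+1,\max\{0,y_t\}\}.$$

Let $t^*=\lfloor d_k/\mu\rfloor$. Tokens before $t^*$ have $R'_t=R''_t=T$. Tokens after $t^*$ have $e_t=0$. At $t^*$ we have $1\le e_{t^*}\le\mu$ and

$$d_k=t^*\mu+e_{t^*}-1.\tag{10}$$

**Broadcasting it.** In heads $2,\dots,H$, use one query coordinate equal to $1$ and the key $\mathbf 1\{e_t\ge1\}$. In head $2$, use the values

$$T-R'_t,\qquad T-R''_t,\qquad \mathrm{bit}_l(t)\,\mathbf 1\{e_t\le\mu\}.\tag{11}$$

The last expression is the threshold gate $(\mu+1)\mathrm{bit}_l(t)-e_t\ge1$. Before $t^*$ these values vanish, and after $t^*$ the keys vanish. Every token therefore receives exactly the values of $t^*$. By (10), $d_k$ is an affine function of the attention output.

**Restoring the invariant.** Head $1$ returns to each token its own $R'_t$ and position bits. Number these $r=\lceil\log s\rceil+1\le s-1$ quantities from $1$ to $r$. Put quantity $l$ in query coordinate $l$, and use $\mathbf 1\{t=l\}$ for key and value coordinate $l$. Add one further coordinate with query $1$ and key $\mathbf 1\{t=0\}$.

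The writer $W_O$ can now clear the saved count and add

$$(T+1)\delta_kR'_t-d_k\delta_k+(1-t\mu)(\delta_{k+1}-\delta_k)$$

to every data channel. This establishes (9) for stage $k+1$.

**Selecting the weight and the page.** An FFN storage unit tests whether the address names it. For an attention storage unit, the value neuron tests this condition together with $t=0$. Every token has score $1$ with token $0$ in every head, because $e_0\ge1$. Both kinds of storage unit therefore behave as required.

Finally, include a second copy of the values (11). Subtract from their preactivations $T$ times the Hamming distance between the codes of $v$ and the current group. These copies equal (11) in group $v$ and vanish in other groups. Write their broadcasts into output register $k\bmod g$. After the last stage, binary conversion and (10) recover the page. □

### A.7 Proof of Theorem 1

A page can hold $n=\lfloor g\log B\rfloor$ bits. By (8), $Nn\ge(1-o(1))C$. Since $\log B=\Theta(\lambda)$, a large constant $g$ makes $n/\lambda$ as large as we need.

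Choose two independent random polynomials of degree below $n$ over $\mathbb F_\pi$, and evaluate them at the key from Lemma A.4. Reduce the first value modulo $N$ to obtain a page index. Reduce the second modulo $2^n$ to obtain a mask in $\mathbb F_2^n$. Indices and masks are each $n$-wise independent across inputs. Since $\pi>2^{\lambda^2}$, each value has at most $1+o(1)$ times its uniform probability.

For $m\le(1-\varepsilon)C$, a page receives at most $(1-\varepsilon/2)n$ inputs in expectation. Put $u=\lceil(1-\varepsilon/4)n\rceil$ and $h=\lceil\varepsilon n/8\rceil$. Counting $h$-element subsets of the inputs it receives shows that it receives at least $u$ inputs with probability at most

$$\left(\frac{(1-\varepsilon/2)n}{u-h}\right)^h=2^{-\Omega(\varepsilon^2n)}.$$

Now condition on the indices. If a page receives fewer than $u$ inputs, the probability that a nonempty subset of their masks sums to zero is at most $2^{u+1-n}=2^{-\Omega(\varepsilon n)}$. There are $2^{O(\lambda)}$ pages. For large $g$, some choice of polynomials therefore makes the masks linearly independent within every page.

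Given any labeling, choose the contents of each page to solve

$$\langle\mathrm{mask}(\xi),\mathrm{page}\rangle=\mathrm{label}(\xi)\pmod2$$

for all inputs $\xi$ assigned to it. The network computes the key, index, and mask, retrieves the page by Lemma A.5, and evaluates this parity. It writes the result into a channel that the output layer reads.

It remains to convert an index into an address. If there are $J$ groups, with $J$ odd, each pair of groups has a unique form $\{a,a+d\bmod J\}$ with $1\le d\le(J-1)/2$. The conversion thus needs only a constant number of arithmetic operations and comparisons. By Section A.5, all control computations fit in $O(1)$ blocks and $o(D)$ channels. □

### A.8 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Part 1 is Theorem 1. Under (2), if $m\le(sT)^{O(1)}$ then $\log(msTLD)=O(\log(sT^2))$. Theorem 2 then gives

$$\log\mathrm{Out}(\mathcal X)\le\log\mathrm{Trace}(\mathcal X)\le(1+o(1))C.$$

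For part 2, apply this bound to a subset of $\lceil(1+\varepsilon)C\rceil$ inputs. For part 3, combine it with $\mathrm{Out}(\mathcal X)\le2^m$ and with Theorem 1 applied to subsets of $\mathcal X$. □

*Proof of Corollary 1.* With spike shortcuts, the stream is determined by the preceding counts. Each of the $O(L)$ layers then depends on $O(D^2)$ parameters and has $2^{O(D^2\Lambda)}$ outcomes. This proves part 1.

If tokens attend only to themselves, the blocks act as a one-token network on $ms$ inputs. The proof of Theorem 2 applies, since it requires only that the embedding have at most $2D$ input coordinates. The pooled output layer adds $O(D\Lambda)$ bits. This proves part 2.

Under (2) with fixed $T$, both bounds are $o(C)$ for $m\le C$. A shattered set must therefore have size $o(C)$. □
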